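\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myobservation}{Observation}
\newcommand{\myproof}{\noindent {\bf Proof.\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\mygini}{\textsc{Gini}}
\newcommand{\myefgini}{\textsc{subjective Gini}}
\newcommand{\myef}{\textsc{Envy}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Optimal Competitive Ratios for Online Fair Division\\ Minimizing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aleksandrov, Ge and Walsh proposed to allocate indivisible items online by greedily minimizing the Gini, subjective Gini or envy index, and claimed that no online mechanism does better. We show that this claim fails, and we find mechanisms that are optimal up to constant factors. We score an allocation by one minus its index, and compare the expected score of a mechanism with the offline optimum, supposing sincere agents with additive utilities and an oblivious adversary. With $n$ agents, each greedy mechanism loses a factor of $\Omega(n)$. For the Gini index and a known bound $m\ge n$ on the number of items, the optimal ratio is $\Theta(L\log(2n/L))$, where $L=\min\{n,\log m\}$. For the envy index it is $\Theta(n^{1/3})$. For the subjective Gini index with positive utilities it is at most $9$. We also prove their conjecture that the utilitarian price of the envy index is $n$.
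\end{abstract}

\section{Introduction}

When items are indivisible, there may be no equitable or envy-free allocation, but there is always one that minimizes a given measure of inequality. Aleksandrov, Ge and Walsh \cite{agw} studied three such measures: the Gini, subjective Gini and envy indices. For each, they defined an online mechanism that allocates the next item so as to make the current index as small as possible. Their concluding theorem (Theorem~9 in \cite{agw}) states that the greedy mechanism for the Gini index is \emph{ex post optimal} among online mechanisms, and they assert the same for the other two indices. This is not so. We therefore return to the question behind that theorem: how well can an online mechanism minimize each index?

\emph{Our results:} We start with a counterexample with three items. We then show that each greedy mechanism can return an index of $1-O(1/n)$ when an index of $0$ is possible (Theorem~\ref{thm:greedy}). Our main contribution is to determine, up to constant factors, the best randomized competitive ratio for one minus each index. Agents are sincere and the adversary is oblivious.

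\begin{center}
\begin{tabular}{|l|c|c|l|} \hline
index & greedy & optimal & restriction \\ \hline
Gini & $n$ (if $m\ge 2n$) & $\Theta(L\log(2n/L))$, Theorems~\ref{thm:giniup}, \ref{thm:ginilow} & known bound $m\ge n$ \\
subjective Gini & $\Omega(n)$ & at most $9$, Theorem~\ref{thm:sub} & positive utilities \\
envy & $\Theta(n)$ & $\Theta(n^{1/3})$, Theorems~\ref{thm:envyup}, \ref{thm:envylow} & none \\ \hline
\end{tabular}
\end{center}

Here $m$ bounds the number of items and $L=\min\{n,\log m\}$. With polynomially many items, the ratio for the Gini index thus drops from $n$ to $\Theta(\log^2 n)$. The optimal ratios for the Gini and envy indices cannot in general be reached without randomization. We finally prove that the utilitarian price of the envy index is exactly $n$, as conjectured in \cite{agw}, and sharpen their lower bound of $n/2$ on the utilitarian ratio of the greedy envy mechanism to the exact value $n$ (Theorem~\ref{thm:price}).

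\section{Formal background}

There are agents $1,\ldots,n$ with $n\ge2$, and a set $O$ of items that arrive in the order $o_1,o_2,\ldots$ Agent $i$ has an additive utility $u_i\ge0$, and \emph{likes} item $g$ if $u_i(g)>0$. Every item is liked by someone. As with the mechanisms in \cite{agw}, an allocation $A=(A_1,\ldots,A_n)$ gives each item to an agent who likes it. An \emph{online mechanism} learns the true utilities for an item when it arrives and must allocate it at once. Logarithms are to base $2$.

Let $W(A)=\sum_i u_i(A_i)$ be the utilitarian welfare and let $U=\sum_i u_i(O)$. The Gini, subjective Gini and envy indices of $A$ are, respectively,
\[
\frac{\sum_{i,j}|u_i(A_i)-u_j(A_j)|}{2nW(A)},\qquad
\frac{\sum_{i,j}|u_i(A_i)-u_i(A_j)|}{2U},\qquad
\frac{\sum_{i,j}\max\{0,u_i(A_j)-u_i(A_i)\}}{U}.
\]
The greedy mechanisms \mygini, \myefgini\ and \myef\ give each item to an agent who minimizes the respective index over the items seen so far. They break ties at random.

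The \emph{score} of an allocation is one minus its index. A mechanism is \emph{$c$-competitive} for an index if, on every instance, the best score of any allocation is at most $c$ times the expected score of the mechanism. The instance is fixed before the mechanism makes its random choices.

It is convenient to express scores through minima. For an allocation $A$ and a non-negative vector $x$, let
\[
F(A)=\sum_{i,j}\min\{u_i(A_i),u_i(A_j)\},\quad |x|=\sum_i x_i,\quad S(x)=\sum_{i,j}\min\{x_i,x_j\},\quad Q(x)=\frac{S(x)}{|x|}.
\]
The identities $|a-b|=a+b-2\min\{a,b\}$ and $\max\{0,b-a\}=b-\min\{a,b\}$ give the following.

\begin{myobservation}\label{obs:score}
Let $x_i=u_i(A_i)$. The Gini, subjective Gini and envy scores of $A$ are
\[
\frac{Q(x)}{n},\qquad \frac{U-nW(A)+2F(A)}{2U},\qquad \frac{F(A)}{U}.
\]
Moreover, $1\le Q(x)\le n$ and $W(A)\le F(A)\le nW(A)$.
\end{myobservation}

A \emph{scale} is a number $2^j$ with $j\in\mathbb{Z}$. A positive number \emph{has scale} $s$ if it lies in $(s/2,s]$.

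\begin{myobservation}\label{obs:S}
The function $S$ is monotone and has the following properties.
\begin{enumerate}
\item[(a)] $S(x)=\int_0^\infty \#\{i:x_i>\tau\}^2\,d\tau$, and $S(x)\ge |x|^2/\max_i x_i$ for $x\neq0$.
\item[(b)] $S(x+z)\le S(x)+2n|z|$ for non-negative vectors of length $n$.
\item[(c)] Replacing several coordinates by their sum does not increase $S$.
\item[(d)] If $n_s$ coordinates of $x$ have scale $s$, then $S(x)\le 6\sum_s s\,n_s^2$.
\end{enumerate}
\end{myobservation}

\myproof
For (a), $\min\{a,b\}$ is the length of the set of $\tau\ge0$ below both $a$ and $b$, and it equals $ab/\max\{a,b\}$. For (b), use $\min\{a+a',b+b'\}\le\min\{a,b\}+a'+b'$. For (c), use $\min\{a+a',b\}\le\min\{a,b\}+\min\{a',b\}$ in each argument. For (d), scales $s=2^j$ and $s'=2^{j'}$ contribute at most
$n_sn_{s'}\min\{s,s'\}\le 2^{-|j-j'|/2}(sn_s^2+s'n_{s'}^2)/2$, and $\sum_{d\in\mathbb{Z}}2^{-|d|/2}=3+2\sqrt2<6$.
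\myqed

\section{A motivating example}

Alice and Bob agree that three parcels are worth $1$, $1$ and $2$. The parcels arrive in this order. Each greedy mechanism splits the first two, and so ends with utilities $3$ and $1$. All three indices are then $1/4$. The mechanism that gives the first two parcels to Alice and the third to Bob makes all three indices $0$.

In \cite{agw}, a mechanism is ex post optimal if, on every instance, each outcome of any other online mechanism is matched or beaten by one of its own outcomes. So none of the greedy mechanisms is ex post optimal. The property is in fact easy to obtain. The \textsc{Like} mechanism \cite{like}, which gives each item to a uniformly random agent who likes it, has it because it returns every allocation with positive probability. To tell mechanisms apart, we must look at expected performance.

The example also explains why we compare scores. A finite ratio for the index itself would force a mechanism to split the first two parcels, as the sequence might stop there. Its ratio on all three parcels would then be infinite.

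\section{Greedy mechanisms}

With more agents, the greedy mechanisms do much worse.

\begin{mytheorem}\label{thm:greedy}
Let $n\ge6$. For each of \mygini, \myefgini\ and \myef, there is an instance with at most $2n$ items on which the respective index can be $0$, but every run returns an index of at least $1-13/n$. With at most $2n$ items, the competitive ratio for the Gini index is $n$ for \mygini, and at least $n/2$ for every deterministic mechanism.
\end{mytheorem}

\myproof
Utilities that we do not mention are zero.

We start with \mygini. First, for each $i$, an item arrives that is worth $1$ to agent $i$. Next, for each $i\ge2$, a middle item arrives that is worth $H$ to agent $i$ and $1$ to agent $1$. The last item is worth $H$ to agent $1$. Offline, everyone can get $H+1$. While all middle items go to agent $1$, the utilities are $(t,1,\ldots,1)$ with $t\le n$, so $Q=(t+n^2-1)/(t+n-1)>n/2$. The first middle item given to someone else makes $Q$ tend to $1$ as $H\to\infty$. For large $H$, \mygini\ thus gives all middle items to agent $1$, and after the last item $Q$ tends to $1$. A deterministic mechanism either does the same, or gives some middle item to another agent, at which point we stop the sequence.

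We next consider \myefgini. Let $\delta=5/n$. There are $n$ items, each worth $1-\delta$ to agent $1$ and $1$ to the others. The denominator of the index does not depend on the allocation. Suppose agent $1$ holds all $t$ earlier items. Giving her the next one raises the numerator by $(n-1)(2-\delta)=2n-7+\delta$. Giving it to someone else raises it by $2n-2-\delta$ if $t=0$ and by $2n-6+\delta$ if $t\ge1$. So agent $1$ gets everything, and the score is $(7-3\delta)/(2n-2\delta)\le 4/n$. One item each gives index $0$.

We finally consider \myef. Let $K=n-2$. The first item is worth $3K+1$ to agent $1$ and $3K$ to agent $2$. Each of $K$ middle items is worth $3$ to agent $2$ and $1$ to agents $3,\ldots,n$. The last item is worth $3K$ to agent $2$. It is envy-free to give the first item to agent $1$, the last to agent $2$, and a middle item to everyone else. \myef\ also gives the first item to agent $1$. Inductively, each middle item then raises $F$ by $6$ if it goes to agent $2$, and by at most $5$ otherwise. So agent $2$ gets all remaining items, and the score is $(12K+1)/(K^2+12K+1)\le13/n$.
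\myqed

\section{The Gini index}

The difficulty is to choose the level at which to equalize utilities. A level that is too low is wiped out by one valuable item. A level that is too high may be reached by only a few agents, and cannot be abandoned. We track all levels and commit to them at random thresholds, an idea due to Awerbuch, Azar, Fiat and Leighton \cite{aafl}.

For each scale $s$, we keep a \emph{shadow allocation}, initially empty. When item $g$ arrives, the candidates are the agents $i$ with $0<u_i(g)\le s$ whose utility in this shadow allocation is less than $s$. We place $g$ with a candidate who values it most, breaking ties by index, and skip $g$ if there is none. Shadow utilities thus stay below $2s$. The \emph{counter} $c_s$ is their sum divided by $s$.

The mechanism $\textsc{Scales}(k)$ has a parameter $k\ge1$. In each round, it updates the shadow allocations and then proceeds as follows.
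\begin{itemize}
\item A scale is \emph{born} when its counter first reaches at least $k$. We number scales in order of birth, with ties broken by size. The $r$th scale $s$ draws an independent integer $Z_r\ge0$ with $\Pr[Z_r\ge j]=2^{-j}$ for $j=0,1,\ldots$ Its threshold is $\theta_s=2k-a_rZ_r$, where $a_r=k/(3\lceil\log(r+1)\rceil)$.
\item A scale is \emph{open} once it is born and $c_s\ge\theta_s$.
\item If some open scales have placed the current item, it goes to whichever of their recipients values it most. Otherwise, it goes to an agent with the least positive utility for it.
\end{itemize}
A scale $s$ can be born by round $t$ only if some utility seen so far lies in $[s/t,s]$. So only polynomially many shadow allocations matter, and each can be computed from the history.

\begin{mylemma}\label{lem:scales}
Suppose there are at most $m$ items, where $m\ge n$. Let $y$ be the utility vector of some allocation, and suppose at least $9k$ coordinates of $y$ have scale $s$. Then the utility vector $x$ returned by $\textsc{Scales}(k)$ satisfies
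\[
\Ex\,Q(x)\ge\frac{k^2s}{384\,|y|\log m}.
\]
\end{mylemma}

\myproof
Counters and births are not random. From now on, $c_{s'}$ denotes the final counter of scale $s'$. At most $nm(1+\log m)\le m^3$ scales are born, so $a_r\ge k/(12\log m)$ for all of them.

We first show that $c_s\ge3k$. Of the $n_s\ge9k$ agents whose utility in $y$ has scale $s$, let $f$ end with shadow utility at least $s$. Then $c_s\ge f$. Each of the others was a candidate for every item she receives in the allocation behind $y$. Each such item was therefore placed with at least her utility for it, so $c_s\ge(n_s-f)/2$. Hence $3c_s\ge n_s$. In particular, $s$ is open at the end.

Let $\sigma$ be the largest scale open at the end. Let $z\le x$ be the vector of utilities from items that were allocated through open scales. Every other item goes to an agent with the least positive utility for it. Therefore
\begin{equation}\label{eq:z}
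|x|\le|z|+|y|,\qquad \max_i z_i\le\sum_{s'\le\sigma}2s'=4\sigma.
\end{equation}
Before the round in which a scale $s'$ opens, its counter is below $\max\{k,\theta_{s'}\}$. From that round on, each item it places adds at least as much to $|z|$ as to its shadow allocation. So every scale $s'$ that opens satisfies
\begin{equation}\label{eq:credit}
|z|\ge s'\,(c_{s'}-\max\{k,\theta_{s'}\}).
\end{equation}
For $s'=s$ this gives $|z|\ge ks$.

We next apply (\ref{eq:credit}) to $\sigma$. Let $s'$ be the $r$th scale born and let $\zeta=(2k-c_{s'})/a_r$. The event $\sigma=s'$ is the intersection of the event $Z_r\ge\zeta$ with an event that depends only on the other draws. Conditional on it, $Z_r\ge\zeta+1$ has probability at least $1/2$. Hence $c_\sigma-\theta_\sigma\ge k/(12\log m)$ with probability at least $1/2$. The probability that some threshold is below $k$ is at most $\sum_{r\ge1}(r+1)^{-3}<1/4$. So, with probability at least $1/4$, we have $|z|\ge\sigma k/(12\log m)$. In this event, (\ref{eq:z}) and Observation~\ref{obs:S}(a) give
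\[
Q(x)\ge\frac{|z|}{4\sigma}\cdot\frac{|z|}{|z|+|y|}\ge\frac{k}{48\log m}\cdot\frac{ks}{ks+|y|}\ge\frac{k^2s}{96\,|y|\log m},
\]
where the last step uses $|y|\ge ks$.
\myqed

It remains to guess $k$. The best allocation may draw its score from many scales at once, but a single guess pays for all of them.

\begin{mytheorem}\label{thm:giniup}
Let $m\ge n$ and $L=\min\{n,\log m\}$. On instances with at most $m$ items, there is a randomized online mechanism that knows $m$ and is $O(L\log(2n/L))$-competitive for the Gini index. There is also one that does not know $m$ and is $O(\log m\log n)$-competitive.
\end{mytheorem}

\myproof
Every mechanism is $n$-competitive by Observation~\ref{obs:score}, so suppose $L=\log m<n$. Let $\mathcal{K}$ be the set of powers of two in $(L/2,n]$, so that $|\mathcal{K}|\le2\log(2n/L)$. We run $\textsc{Scales}(k)$ with $k$ uniform in $\mathcal{K}$, and obtain utilities $x$.

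Let $y$ be the utility vector of any allocation, with $n_s$ coordinates of scale $s$. Since $\sum_s sn_s\le2|y|$, the scales with $n_s<9L$ contribute at most $18L|y|$ to $\sum_s sn_s^2$. Every other scale has $9k\le n_s<18k$ for some $k\in\mathcal{K}$. Let $s_k$ be the largest such scale for $k$, or $0$ if there is none. The scales belonging to $k$ sum to at most $2s_k$, so they contribute at most $648k^2s_k$. By Observation~\ref{obs:S}(d) and Lemma~\ref{lem:scales},
\[
Q(y)\le108L+3888\sum_{k\in\mathcal{K}}\frac{k^2s_k}{|y|}\le108L+3888\cdot384\,L\,|\mathcal{K}|\;\Ex\,Q(x).
\]
The first claim follows as $Q(x)\ge1$. For the second, use all powers of two in $[1,n]$ as $\mathcal{K}$.
\myqed

Both factors in the ratio are necessary.

\begin{mytheorem}\label{thm:ginilow}
Let $m\ge n$ and $L=\min\{n,\log m\}$. On instances with at most $m$ items, every randomized online mechanism has ratio $\Omega(L\log(2n/L))$ for the Gini index. This holds even if it knows $m$ and all utilities are positive.
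\end{mytheorem}

\myproof
If $L<4$ then $n<16$ and there is nothing to prove. Otherwise, let $\ell=\lfloor L/4\rfloor\ge L/8$ and $J=1+\lfloor\frac12\log(n/L)\rfloor\ge\frac13\log(2n/L)$. By Yao's principle \cite{yao}, it suffices to give a random instance on which every deterministic mechanism does badly.

There are phases $j=0,\ldots,J-1$, each made of $2^\ell$ blocks. A block in phase $j$ has $2^jY$ items. Here $Y\in\{1,\ldots,\ell\}$ is drawn independently for each block, with $\Pr[Y\ge t]=2^{1-t}$ for $1\le t\le\ell$. We number all blocks $1,\ldots,\beta$ in order. The $p$th item of block $b$ is worth $\epsilon^b$ to agent $p$, $\epsilon^{\beta+1}$ to agent $n$, and for now $0$ to the others. A block has at most $\ell\sqrt{n/L}<n$ items, and the total number is at most $2^\ell\ell\,2^J\le4^\ell\sqrt n\le m$. We cut the sequence after an independent random phase $T$, where $\Pr[T\ge j]=2^{-j}$ for $0\le j<J$. Below, $o(1)$ refers to $\epsilon\to0$. It is uniform, as there are finitely many sequences and allocations.

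Given $T$, the last phase has a block of length $2^T\ell$ with probability at least $1-e^{-2}>3/4$. Offline, we can give this block to agents $1,\ldots,2^T\ell$ and all other items to agent $n$. This achieves $Q=2^T\ell+o(1)$. As $\Pr[T=j]\ge2^{-j-1}$, the expected optimum of $Q$ is at least $3J\ell/8-o(1)$.

Say that a mechanism \emph{commits} the first time it gives the $p$th item of a block to agent $p$. If it never commits, then $Q=1$. If it commits with $\lambda$ items left in the block, counting the current one, then $Q\le\lambda+o(1)$. This is because all other utilities that it collects are smaller by a factor of at least $1/\epsilon$. Let $\pi_j$ be the probability that it commits in phase $j$ of the uncut sequence. At that moment it knows only that $Y\ge\lceil p/2^j\rceil$ for the current block, so the conditional expectation of $\lambda$ is at most $2^{j+1}$. Hence
\[
\Ex\,Q\le1+\sum_j2^{-j}\pi_j2^{j+1}+o(1)\le3+o(1),
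\]
and the ratio is at least $J\ell/8$.

To make all utilities positive, replace the zeros of round $t$ by $\epsilon^{-t}$. If a mechanism uses any of these entries, the last one it uses dominates everything else and $Q=1+o(1)$. So the same bound holds.
\myqed

\section{The subjective Gini index}

In this section all utilities are positive. Some such assumption is needed: if each agent likes only her own items, the index is $(n-1)/2$ and the score can be negative. Let $v(g)=\min_i u_i(g)$, extended additively. Our mechanism picks one of two rules at the start.
\begin{itemize}
\item With probability $1/3$, it gives every item to an agent who values it least.
\item With probability $2/3$, it assigns $n$ empty piles to the agents by a uniformly random bijection. It then puts every item on the first pile of least $v$-value, as in list scheduling \cite{graham}.
\end{itemize}

\begin{mytheorem}\label{thm:sub}
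With positive utilities, this mechanism is $9$-competitive for the subjective Gini index.
\end{mytheorem}

\myproof
Let $G(A)=U-nW(A)+2F(A)$, which is $2U$ times the score, and let $R=U-nv(O)\ge0$. The first rule has $G\ge R$. Under the second rule, let $x$ be the vector of $v$-values of the piles. Each item goes to a uniformly random agent, so $\Ex[nW]=U$. Also $F\ge S(x)$, so $\Ex\,G\ge2S(x)$. It thus suffices to show that $G(A)\le3R+12S(x)$ for every allocation $A$.

Let $b_i=v(A_i)$, $y_i=u_i(A_i)\ge b_i$ and $D(t)=\sum_j|t-b_j|$. Since $\sum_{i,j}(u_i(A_j)-b_j)=R$, the numerator of the index is at least $\sum_iD(y_i)-R$. Let $\mu$ be the $\lceil n/2\rceil$th largest coordinate of $b$. Then $D$ is $n$-Lipschitz, minimal at $\mu$, and non-decreasing above $\mu$. If $b_i\ge\mu$, we get $D(y_i)\ge D(b_i)$. For the at most $n/2$ other agents, $D(y_i)\ge D(\mu)\ge D(b_i)-n\mu$. Now $\sum_iD(b_i)=2nv(O)-2S(b)$ and $S(b)\ge n^2\mu/4$. Hence
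\[
G(A)\le2U-\bigl(2nv(O)-4S(b)-R\bigr)=3R+4S(b).
\]
Finally, let $\lambda=\min_ix_i$. Without its last item, each pile has $v$-value at most $\lambda$. Write $b=b'+b''$, where $b'$ counts the last items of the piles and $|b''|\le n\lambda$. By Observation~\ref{obs:S}(c) and monotonicity, $S(b')\le S(x)$. By Observation~\ref{obs:S}(b), $S(b)\le S(x)+2n^2\lambda\le3S(x)$.
\myqed

\section{The envy index}

Here we must maximize $F$. An agent contributes much to $F$ when her own utility is high and the other items she likes are spread over many bundles. We treat these two needs separately. Let
\[
\varphi_i(t)=\sum_{g\in O}\min\{u_i(g),t\},\qquad \Phi(A)=\sum_i\varphi_i(u_i(A_i)).
\]
Each $\varphi_i$ is non-decreasing and concave with $\varphi_i(0)=0$, and so is subadditive. Splitting bundles into single items shows that $F(A)\le\Phi(A)$.

To \emph{spread} an allocation $B$, we toss an independent fair coin for each item. On heads, the item goes to its owner in $B$. On tails, it goes by lottery to a uniformly random agent who likes it, as in \textsc{Like}.

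\begin{mylemma}\label{lem:spread}
If $A$ is obtained by spreading $B$, then $\Phi(B)\le4610\,\Ex\,F(A)$.
\end{mylemma}

\myproof
Fix an agent $i$ with $t=u_i(B_i)>0$, and let $f=\sum_j\min\{u_i(A_i),u_i(A_j)\}$. Let $w(g)=\min\{u_i(g),t\}$, extended additively. Then $w(B_i)=t$ and $\varphi_i(t)=t+w(O\setminus B_i)$. Clearly $\Ex f\ge t/2$. It remains to show that $\Ex f\ge w(O\setminus B_i)/4608$.

Let $R_j$ be the set of items outside $B_i$ that $i$ likes and that $j$ wins by lottery. Then
\begin{equation}\label{eq:f}
f\ge\sum_j\min\{w(A_i),w(R_j)\}=\sum_j\sum_{g\in R_j}w(g)\min\Bigl\{1,\frac{w(A_i)}{w(R_j)}\Bigr\}.
\end{equation}
Fix $j$ and $g\notin B_i$. The pair $Y=w(A_i\setminus\{g\})$, $X=w(R_j\setminus\{g\})$ is independent of what happens to $g$. Let $\nu=\Ex Y$. Agent $i$ is at least as likely as $j$ to win the lottery for any item she likes, so $\nu\ge t/2+\Ex X$. As $Y$ is a sum of independent variables in $[0,t]$, we have $\Ex Y^2\le\nu^2+t\nu\le3\nu^2$. By the Paley--Zygmund inequality, $\Pr[Y\ge\nu/2]\ge1/12$. By Markov's inequality, $\Pr[t+X>48\nu]\le1/24$. So, conditional on $g\in R_j$, the last minimum in (\ref{eq:f}) is at least $1/96$ with probability at least $1/24$. Each item enters the lottery with probability $1/2$, and the bound follows.
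\myqed

Our mechanism picks one of two rules with equal probability. It simulates this rule on all items, and spreads the simulated allocation as the items arrive. Let $\rho=\lceil n^{1/3}\rceil$.
\begin{itemize}
\item \textsc{Price} builds an allocation $B$. In round $t$, the gain of an agent $i$ whose current utility in $B$ is $\xi$ equals
\[
\sum_{t'\le t}\bigl(\min\{u_i(o_{t'}),\xi+u_i(o_t)\}-\min\{u_i(o_{t'}),\xi\}\bigr).
\]
Item $o_t$ goes to the first agent of largest gain among those who like it. This gain is its \emph{price} $p(o_t)$.
\item \textsc{Top} builds an allocation $C$. Let $T(g)$ consist of the $\rho$ agents who value $g$ most, with ties broken by index, or of all who like $g$ if there are fewer than $\rho$. Item $g$ goes to a uniformly random member of $T(g)$.
\end{itemize}

\begin{mytheorem}\label{thm:envyup}
This mechanism is $O(n^{1/3})$-competitive for the envy index, for any number of items.
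\end{mytheorem}

\myproof
Fix an allocation $A^*$. By Lemma~\ref{lem:spread}, it suffices to prove that
\begin{equation}\label{eq:goal}
\Phi(A^*)\le\rho\,\Ex\,\Phi(C)+45\rho\,\Phi(B).
\end{equation}
Call $g\in A^*_i$ \emph{high} if $i\in T(g)$ and \emph{low} otherwise. Let $y'_i$ and $y_i$ be the utility of agent $i$ for her high and her low items. The part of $y'_i$ that she also receives in $C$ lies in $[0,y'_i]$ and has expectation at least $y'_i/\rho$. On this interval $\varphi_i$ lies above its chord, so $\sum_i\varphi_i(y'_i)\le\rho\,\Ex\,\Phi(C)$. By subadditivity, it remains to bound $\sum_i\varphi_i(y_i)$.

Let $x_i=u_i(B_i)$ and $P=\sum_gp(g)$. The price of an item is at most the increase that it causes in the value of $\varphi_i$ for its recipient $i$. So $P\le\Phi(B)$. We also have the following property.
\begin{quote}
$(\ast)$ If $\tau\ge2x_i$ and $g$ is the $j$th item to arrive with $u_i(g)>\tau$, then $p(g)\ge j\tau/2$.
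\end{quote}
Indeed, each of these $j$ items adds at least $\tau-x_i\ge\tau/2$ to the gain of agent $i$ for $g$.

We first bound $\sum_i\varphi_i(y_i)$ in terms of $S(y)$. Sort the prices as $p_1\ge p_2\ge\cdots$, and let $h(\tau)$ be the number of $j$ with $p_j\ge j\tau/2$. These $j$ form an initial segment, so
\[
\int_0^\infty h(\tau)^2\,d\tau=\sum_j(2j-1)\frac{2p_j}{j}\le4P.
\]
Let $d_i(\tau)$ be the number of items with $u_i(g)>\tau$, so that $\varphi_i(t)=\int_0^td_i(\tau)\,d\tau$. Suppose $\tau\ge2x_i$ and write $d=d_i(\tau)$. By $(\ast)$, the last $\lceil d/2\rceil$ of these items each have price at least $\lceil d/2\rceil\tau/2$. Hence $d_i(\tau)\le2h(\tau)$. By the Cauchy--Schwarz inequality and Observation~\ref{obs:S}(a),
\begin{equation}\label{eq:cs}
\sum_i\varphi_i(y_i)\le\sum_i\varphi_i(2x_i)+\int_0^\infty2h(\tau)\,\#\{i:y_i>\tau\}\,d\tau\le2\Phi(B)+4\sqrt{P\,S(y)}.
\end{equation}

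We next bound $S(y)$. Consider a low item $g$, and let $v_g>0$ be its utility to its owner in $A^*$. Then $|T(g)|=\rho$, and every member of $T(g)$ values $g$ at least at $v_g$. Let $s$ be the scale of $v_g$. Call $g$ \emph{covered} if at least $\rho/2$ members $i$ of $T(g)$ have $x_i>s/4$. A covered item contributes at least $\rho v_g/8$ to $\Phi(B)=\sum_g\sum_i\min\{u_i(g),x_i\}$. So the values $v_g$ of the covered items sum to at most $8\Phi(B)/\rho$.

Suppose that $m_s$ uncovered low items have scale $s$, and let $P_s$ be their total price. For each of them, select $q=\lceil\rho/2\rceil$ members of $T(g)$ with $x_i\le s/4$. Say agent $i$ is selected $e_i$ times. By $(\ast)$ with $\tau=s/2$, the items for which she is selected have total price at least $(1+\cdots+e_i)s/4\ge se_i^2/8$. Summing over agents and using $\sum_ie_i=qm_s$, we get
\[
qP_s\ge\frac s8\sum_ie_i^2\ge\frac{s\,q^2m_s^2}{8n}.
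\]
Thus $\sum_s sm_s^2\le16nP/\rho$. We apply Observation~\ref{obs:S}(c) and (d) to the uncovered items, and (b) to add the covered ones. This gives
\[
S(y)\le\frac{96nP}{\rho}+\frac{16n\Phi(B)}{\rho}\le112\rho^2\,\Phi(B).
\]
By (\ref{eq:cs}), $\sum_i\varphi_i(y_i)\le(2+4\sqrt{112}\,\rho)\Phi(B)\le45\rho\,\Phi(B)$. This proves (\ref{eq:goal}).
\myqed

\begin{mytheorem}\label{thm:envylow}
For the envy index, every randomized online mechanism has ratio $\Omega(n^{1/3})$ and every deterministic one has ratio $\Omega(\sqrt n)$. This holds with at most $n$ items, and with either 0/1 utilities or positive utilities.
\end{mytheorem}

\myproof
We may suppose $n\ge8$. Let $d=\lfloor n^{1/3}\rfloor$ and form $d^2$ disjoint groups of $d$ agents. For each group, an item arrives that is worth $1$ to its members. We then draw one \emph{special} agent uniformly from each group. Finally, $d$ items arrive that are worth $1$ to all special agents. All other utilities are $0$.

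Offline, we give each special agent the item of her group, and give the final items to distinct special agents. Then $F\ge d^3$. Online, an agent contributes to $F$ only if her utility is positive. The agents who are not special contribute at most $d^2$ in total. In expectation, at most $d$ special agents get the item of their group, and at most $d$ get a final item. Each contributes at most $d+1$. So $\Ex F\le d^2+2d(d+1)\le4d^2$, and the ratio is at least $d/4$.

Against a deterministic mechanism, let $d=\lfloor\sqrt{n/2}\rfloor$ and use $d^2$ groups of two. In each group, we make special an agent who did not get its item. Then $F\le d^2+d(d+1)\le3d^2$ online, and still $F\ge d^3$ offline.

These upper bounds on $F$ remain valid if items may go to agents who do not like them. We can therefore replace all zeros by $\epsilon$ and let $\epsilon\to0$.
\myqed

\section{Relationship to Pareto efficiency}

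The \emph{utilitarian price} of an index is the supremum, over instances, of the best welfare of a Pareto efficient allocation divided by the worst welfare of an allocation minimizing the index. It is conjectured in \cite{agw} that $n$ is an upper bound for the envy index. Their Theorem~7 also shows that the competitive ratio of \myef\ for the utilitarian welfare is at least $n/2$. Observation~\ref{obs:score} quickly gives both quantities exactly.

\begin{mytheorem}\label{thm:price}
The utilitarian price of the envy index and the utilitarian competitive ratio of \myef\ are both equal to $n$. Moreover, \myef\ is $n$-competitive for the envy index.
\end{mytheorem}

\myproof
The best welfare is $W^*=\sum_g\max_iu_i(g)$, and an allocation attaining it is Pareto efficient and has $F\ge W^*$. An allocation $A$ minimizing the envy index maximizes $F$, so $nW(A)\ge F(A)\ge W^*$. This argument also applies if items may go to agents who do not like them. Next, giving $g$ to agent $i$ raises $F$ by at least $u_i(g)$, and \myef\ picks the largest increase. So its allocation also satisfies $nW(A)\ge F(A)\ge W^*$. No allocation has $F>nW^*$, which gives the last claim.

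For the lower bounds, we adapt the instance from Theorem~7 in \cite{agw}. There are $n$ items, each worth $H>1$ to agent $1$ and $1$ to the others. One item each is envy-free. This is also what \myef\ returns. It gives the first item to agent $1$. In round $t\ge2$, an agent with no item raises $F$ by $H+2t-2$, and any other agent by at most $H$. The welfare is $H+n-1$ whilst $W^*=nH$. The ratio tends to $n$ as $H\to\infty$, even if we allow an additive constant as in \cite{agw}.
\myqed

\section{Related work}

The model and the greedy mechanisms are those of Aleksandrov, Ge and Walsh \cite{agw}. Our theorem numbers for that paper refer to its arXiv version of October 2018. We know of no earlier competitive analysis for these three indices with general additive utilities. Deo-Campo Vuong \cite{vuong}, and Banerjee, Deo-Campo Vuong and Kleinberg \cite{bvk}, study online policies that are minimax optimal for whole classes of equity objectives by comparing load vectors under majorization. Majorization compares vectors with the same sum. In our setting the sum depends on who gets each item, and our lower bounds for the Gini index rely on this.

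Benad\`e et al.\ \cite{benade} and Halpern et al.\ \cite{halpern} bound the largest envy in units of the most valuable item. Such bounds say little about the envy index when there are about as many items as agents. Chen and Tan \cite{chentan} compare online and offline fairness as we do, but for notions determined by the worst-off agent. With general utilities that are not normalized, they find no positive guarantee for envy-freeness. Cohen, Teh and Wooldridge \cite{cohen} show that any randomized mechanism can be made to miss every positive approximation of envy-freeness up to one item, except with probability $e^{-\Omega(n)}$. They also show that \textsc{Like} is, with high probability, nearly envy-free up to logarithmically many items. By comparison, the envy index sums over agents, and admits a guarantee with no normalization and no items removed.

Several of our tools are borrowed. The random thresholds in \textsc{Scales}, and the blocks of unpredictable length in Theorem~\ref{thm:ginilow}, adapt the problem of picking a winner from \cite{aafl}. Guessing $k$ is the method of classifying and randomly selecting \cite{abfr}. The shadow allocations and the \textsc{Price} rule follow the greedy algorithm for submodular welfare of Lehmann, Lehmann and Nisan \cite{lln}. Lemma~\ref{lem:spread} uses the ex ante envy-freeness of \textsc{Like} \cite{like}.

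\section{Conclusions}

Greedily minimizing an inequality index can lose a factor linear in the number of agents. Randomized mechanisms reduce this to $\Theta(\log^2n)$ for the Gini index with $n\le m\le n^{O(1)}$, to a constant for the subjective Gini index with positive utilities, and to $\Theta(n^{1/3})$ for the envy index. None of these orders can be improved. The guarantees hold in expectation, and we have not tried to optimize the constants. The best deterministic ratio for the envy index remains open, and lies between $\Omega(\sqrt n)$ and $n$. We have also supposed sincere agents throughout, so we leave open the conjecture in \cite{agw} on the price of anarchy.

\end{document}
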